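# High Dimensional Optimisation and Bandits via Additive Models in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models make zeroth order optimisation tractable in high dimensions, provided the groups of variables are known or can be learned. We show that neither is necessary. Let $f$ be a sum of $M$ bounded $\alpha$-Hölder functions on unknown, mutually orthogonal subspaces of $\mathbb R^D$, each of dimension at most $d$. We give an algorithm that optimises every component to expected accuracy $\varepsilon$ using $M(2d/\varepsilon)^{O(d/\alpha)}$ noisy evaluations of $f$ and $O(D)$ arithmetic operations per evaluation. It needs no identifiability, signal strength or eigenvalue gap condition. The dependence on $M$ is optimal up to a logarithm, and the exponent of $1/\varepsilon$ up to an absolute factor, even when the subspaces are known. In contrast, roughly locating the subspaces can require $\Omega(D^2/\log D)$ evaluations. Additive structure can therefore be exploited at a cost linear in $D$, long before it can be identified.

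## 1 Introduction

Many tuning and design problems ask for the maximum of a function $f$ of $D$ variables which can only be evaluated pointwise, with noise. In the bandit version, every evaluation also counts towards the reward. For general smooth functions, both problems need a number of queries exponential in $D$.

Two structural assumptions are commonly used to avoid this. The first is that $f$ varies only along a low dimensional subspace (Wang et al., 2013). The subspace may have any orientation, but almost every direction must be irrelevant. The second, due to Kandasamy, Schneider and Póczos (2015), is that $f$ is a sum of functions of small disjoint groups of coordinates. Every direction may now matter, but the groups must line up with the axes. Those authors note that their model does not contain the first.

We study the model which contains both: functions that are additive after an unknown rotation. It presents two obstacles. **The first is that the structure is too large to learn.** A rotation has order $D^2$ parameters, while the aim of additive modelling is a budget of order $D$. **The second is that the structure may be ill determined.** Components can be weak, and a group can be arbitrarily close to splitting into smaller ones.

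We avoid both by never estimating the structure. **Our contributions** are:

1. We introduce *Blind Crossover*. Given two points, it builds a third which, in each hidden group, is in expectation nearly as good as the better of the two.
2. We prove that it optimises all groups with a number of queries linear in $M$, polynomial in $1/\varepsilon$ and independent of $D$. It tolerates non-additive perturbations and yields a no-regret bandit algorithm.
3. We prove lower bounds for the number of queries, for the size of a tolerable perturbation, and for the cost of recovering the rotation.

## 2 Related Work

Kandasamy et al. (2015) analyse a known decomposition and search for an unknown one heuristically. They report an error in their regret proof, on which nothing here depends. Mutný and Krause (2018) give no-regret guarantees when the structure is supplied. Gardner et al. (2017) and Rolland et al. (2018) infer coordinate groups by sampling. Ziomek and Bou-Ammar (2023) draw decompositions at random, and their bound retains a term for the resulting mismatch.

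Random embeddings (Wang et al., 2013) optimise over a hidden subspace without finding it, whereas Djolonga et al. (2013) estimate it first. Both treat all relevant directions as one group, which in our model has dimension up to $Md$. Our result extends the "no need to find it" principle of random embeddings to many groups.

The closest model is the restricted projection pursuit of Li et al. (2016), who fit a projection from data and then optimise additively. We know of no guarantee for that method which includes the cost of finding the projection. Fornasier et al. (2021) recover ridge directions from finite difference Hessians under non-degeneracy conditions. Ba et al. (2024) find an additive basis by block diagonalising Hessians, following Maehara and Murota (2011). Theorem 4 shows that, with noise, any route through recovery has nearly quadratic cost.

Langevin dynamics is an existing way to ignore the rotation. It splits into independent copies over the hidden groups, and its log-Sobolev constant tensorises (Bakry et al., 2014). This suggests a linear cost at fixed $\varepsilon$. However, the temperature must be of order $\varepsilon$, so mixing on a multimodal component takes time exponential in $1/\varepsilon$ (Holley et al., 1989). To our knowledge, ours is the first guarantee for this model that is both linear in the dimension and polynomial in $1/\varepsilon$.

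| Task, at unit noise | Queries |
|---|---|
| Optimise, structure known | $\tilde\Omega\big(M(25\varepsilon)^{-d/\alpha}\big)$ |
| Optimise, groups and rotation unknown | $M(2d/\varepsilon)^{O(d/\alpha)}$ |
| Locate half the hidden directions ($d=1$, $M=D$) | $\Omega(D^2/\log D)$ |

*Table 1: The bounds proved in this paper.*

Several ingredients are borrowed. Combining two solutions group by group, when the groups are known, is partition crossover (Tinós et al., 2015). Our value matrix is a truncated matrix of second order Riesz transforms (Stein, 1970). Averaging unitary conjugates to approach the centre of an algebra goes back to Dixmier (1949), and rounding at a random spectral threshold to Connes (1976). The gradient estimate is standard (Nesterov and Spokoiny, 2017).

Section 3 states the problem, and Section 4 gives the algorithm and the results. The proofs are in Appendix B.

## 3 Problem Statement & Set up

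A query at $x\in\mathbb R^D$ returns $y(x)=f(x)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\eta^2)$ and $\eta\ge0$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Key structural assumption.** There are unknown matrices $U_j\in\mathbb R^{d_j\times D}$, with $d_j\le d$, whose rows taken together are orthonormal, such that

$$f(x)=\sum_{j=1}^M f^{(j)}(x^{(j)}),\qquad x^{(j)}=U_jx. \tag{1}$$

Each $f^{(j)}:\mathbb R^{d_j}\to[0,1]$ is unknown and satisfies $|f^{(j)}(z)-f^{(j)}(z')|\le|z-z'|^\alpha$, where $\alpha\in(0,1]$. We call the row space of $U_j$ the $j$th group. After rescaling, these conditions hold on any RKHS ball of a squared exponential or Matérn kernel, for a suitable $\alpha$.

The benchmark and the cumulative regret are

$$f_*^{(j)}=\max_{|z|\le\sqrt d}f^{(j)}(z),\qquad f_*=\sum_jf_*^{(j)},\qquad R_T=\sum_{t=1}^T\big(f_*-f(x_t)\big),$$

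where $x_t$ is the $t$th query. Thus $f_*$ is at least the maximum of $f$ over the hidden rotated unit cube.

The case $M=1$ is the hidden subspace model. An additive function on $[0,1]^D$ with unknown coordinate groups is also covered, by clipping each query to the cube. For a general rotation we allow queries anywhere in $\mathbb R^D$. A box constraint in the wrong coordinates couples the groups again: every quadratic form is additive after a rotation, and maximising one over a cube includes Max-Cut.

Two simple approaches deserve a comment. Random search quickly produces, for each group, a point that is good in that group. However, it can take exponentially many draws before one point is good in most groups. Alternatively, one could diagonalise a Hessian, but a Hessian has order $D^2$ entries. We keep the random search and use only Hessian–vector products to combine its successes.

## 4 Algorithm

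The algorithm has two parts. The first represents the component values as a matrix that we can apply to vectors. The second uses this matrix to combine two points.

### 4.1 Inference on Hidden Components

For a function $\phi$, let $\phi_s(x)=\mathbb E\,\phi(x+s\xi)$ with $\xi$ standard normal. Smoothing preserves the form (1), and so does forming the potential

$$\Psi_{a,b}=-\int_a^b s\,f_s\,ds .$$

Fix scales $h\le1\le R$, and put $h'=\sqrt2h$, $R'=\sqrt{R^2+h^2}$ and $L=4R/h$. Define

$$V=\nabla^2\Psi_{h',R'},\qquad H=L^{-1}\nabla^2\Psi_{h,R},\qquad F=f_{h'}-f_{R'}.$$

A superscript $(j)$ denotes the same construction applied to $f^{(j)}$. The heat equation $\partial_s\phi_s=s\Delta\phi_s$ gives the following.

**Observation 1.** *The matrices $V(x)$ and $H(x)$ are block diagonal with respect to the hidden groups. Their blocks are $V^{(j)}(x^{(j)})$ and $H^{(j)}(x^{(j)})$, and*

$$\operatorname{tr}V^{(j)}=F^{(j)}.$$

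For small $h$ and large $R$, the function $F^{(j)}$ is close to $f^{(j)}$ minus a constant on the region of interest. Hence $V(x)$ carries the value of every component separately.

To apply these matrices, we take differences of gradient estimates. For $(a,b)=(h,R)$ or $(h',R')$, we estimate $\nabla\Psi_{a,b}(x)$ by

$$G(x)=-\frac{b-a}{2n}\sum_{i=1}^n\big[y(x+s_i\xi_i)-y(x-s_i\xi_i)\big]\xi_i, \tag{2}$$

with independent $s_i\sim\mathrm{Unif}[a,b]$ and $\xi_i\sim\mathcal N(0,I_D)$. Taking $n$ proportional to $M+\eta^2$ makes the mean squared error small in each group.

### 4.2 The Blind Crossover Algorithm

Let $x$ be the incumbent, $c$ a candidate, and $X=V(c)-V(x)$. If $d=1$, the positive eigenspace of $X$ is spanned by the groups in which $c$ has the larger value of $F^{(j)}$. With $\Pi$ the projection onto this space, we should move to $x+\Pi(c-x)$.

For $d>1$, this projection can cut through a group and separate variables that interact. A cut is harmless when $\Pi$ nearly commutes with the Hessians. We enforce this by averaging over unitaries $W_1,\dots,W_m$ generated by Hessians. On real symmetric matrices, define the mutually adjoint maps

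$$\mathcal A(X)=\frac1m\sum_{i=1}^m\operatorname{Re}(W_i^*XW_i),\qquad \mathcal A^*(Q)=\frac1m\sum_{i=1}^m\operatorname{Re}(W_iQW_i^*).$$

Let $\chi(u)=\min\{1,\max\{0,u\}\}$, applied to symmetric matrices through their eigenvalues.

> **Algorithm 1: Blind Crossover**
>
> **Input:** $d,\alpha,M,\eta,\varepsilon$. The other parameters are set in Appendix B.3.
>
> Draw $c_1,\dots,c_K\sim\mathcal N(0,I_D)$ and set $x_0=0$. For $k=1,\dots,K$:
>
> 1. Draw $\theta\sim\mathrm{Unif}[0,1]$. For $i,l\le m$, draw $z_{il}\sim\mathcal N(0,\rho^2I_D)$ and uniform signs $\sigma_{il}$.
> 2. Let $W_i=\prod_{l=1}^m\exp\big(\mathrm i\,\sigma_{il}H(z_{il})\big)$.
> 3. Let $X=V(c_k)-V(x_{k-1})$, $\;Q=\chi\big(\mathcal A(X)/\mu-I\big)$ and $P=\mathcal A^*(Q)$.
> 4. Compute $x_k\approx x_{k-1}+\chi\big((P-\theta I)/\omega\big)(c_k-x_{k-1})$ by the routine of Lemma 8.
>
> **Return** $\hat x=x_K$.

No matrix is ever formed. Steps 2 and 3 only define the product that Step 4 evaluates.

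The second averaging in Step 3 is what removes the need for a gap condition. If a group almost splits, $\mathcal A(X)$ may be far from a multiple of the identity on that group. Even so, $P$ nearly commutes with the Hessians, and adjointness gives $\operatorname{tr}(PX)=\operatorname{tr}(Q\,\mathcal A(X))$ exactly, in every block.

### 4.3 Main Theoretical Results

Our main theorem bounds the cost of optimising all the groups.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Let $f$ satisfy the assumptions of Section 3, let $\varepsilon\in(0,1]$, and put $J=(2d/\varepsilon)^{Cd/\alpha}$. Blind Crossover makes at most $J(M+\eta^2)$ queries and uses $O\big(DJ(M+\eta^2)\big)$ arithmetic operations. Its output satisfies*

$$\mathbb E\,f^{(j)}(\hat x^{(j)})\ge f_*^{(j)}-\varepsilon\quad\text{for every }j,\qquad\text{and hence}\qquad\mathbb E\,f(\hat x)\ge f_*-\varepsilon M.$$

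*The last inequality still holds if the queries evaluate $f+g$, for any measurable $g$ with*

$$|g(x)-g(x')|\le J^{-1}\sqrt M\,\big(1+|x-x'|\big)\quad\text{for all }x,x'. \tag{3}$$

Condition (3) allows arbitrary bounded perturbations of size $\sqrt M/(2J)$. It also allows weak couplings whose total size is proportional to $M$. An example is $g(x)=(2J)^{-1}\sum_{j<M}g_j(x^{(j)},x^{(j+1)})$ with 1-Lipschitz $g_j$.

The proof follows one group at a time. Every instruction is a Gaussian draw, a linear combination of vectors or a gradient estimate. Projected onto a group, the run is therefore a low dimensional algorithm with small gradient errors. We show that each round almost never loses in expectation, and that a good candidate is absorbed when it arrives. The details are in Appendices B.1–B.3.

**Corollary 3.** *Under the assumptions of Section 3, there is an anytime bandit algorithm such that, for all $T\ge1$,*

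$$\mathbb E\,R_T\le14\,dMT\left(\frac{M+\eta^2}{T}\right)^{\alpha/(2Cd)}.$$

For fixed $d,\alpha,\eta$, the regret per group and per round therefore vanishes as soon as $T/M\to\infty$. Our second theorem describes what cannot be improved.

**Theorem 4.** *The following hold for all adaptive randomised algorithms that make at most $T$ queries.*

1. *Let $\varepsilon<1/25$, $D\ge Md$ and $K_0=\lceil(25\varepsilon)^{-d/\alpha}\rceil$. Suppose $\mathbb Ef(\hat x)\ge f_*-\varepsilon M$ for all admissible $f$. Then, even if $\eta=0$ and the $U_j$ are known,*
$$T>\frac{MK_0}{1024\log(200MK_0)}.$$
2. *There are an admissible $f$ and a perturbation with $\sup|g|\le\sqrt{M\log(4T)}$ for which $\mathbb Ef(\hat x)\le f_*-3M/8$.*
3. *Let $d=1$, $M=D$ and $\eta=1$. Fix any components, and let the hidden directions $u_1,\dots,u_D$ be a uniformly random orthonormal basis. Suppose the algorithm outputs $D$ unit vectors. Say that it locates $u_j$ if one of them, $v$, has $|\langle v,u_j\rangle|\ge1/2$. For large $D$, it locates at least half the directions with probability at most $40\big(T\log(1+D)+1\big)/D^2$.*

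In the setting of part 3 with fixed $\varepsilon$ and $\alpha$, Blind Crossover stops after $O(D)$ queries. At that point it has optimised the components, yet no procedure can locate half of them from its data, except with vanishing probability.

### 4.4 Practical Considerations

**Inputs.** Upper bounds suffice for $d$, $M$ and $\eta$, and a lower bound suffices for $\alpha$. In particular, $D$ may replace $M$. The upper bounds use only the mean and variance of the noise.

**Constants.** We count exact real operations and Gaussian draws. The nested polynomial approximations make $C$ large, and we have not optimised it. Corollary 3 therefore does not give the sharp exponent of $T$. Our claims concern complexity, and we report no experiments.

## 5 Conclusion

**Summary.** The linear query cost of additive optimisation survives an unknown rotation, with polynomial dependence on the accuracy and no non-degeneracy assumption. Learning the decomposition is a strictly harder task than using it.

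**Future Work.** It remains open whether the exact known-structure rate can be attained. We also do not know whether orthogonality can be relaxed to a bounded condition number at the same cost.

## Appendix A: Some Auxiliary Material

**Smoothing.** Let $\phi$ take values in $[0,1]$ and let $a$ be a unit vector. Then $\partial_a^k\phi_s(z)=s^{-k}\mathbb E[\phi(z+s\xi)\mathrm{He}_k(\langle a,\xi\rangle)]$, where $\mathrm{He}_k$ is the Hermite polynomial. Hence $\|\nabla^k\phi_s\|\le\sqrt{k!}\,s^{-k}$. In each group, both of our potentials therefore satisfy

$$\|\nabla^2\Psi\|\le\sqrt2\log(R/h)\le L/2,\qquad\|\nabla^3\Psi\|\le\sqrt6/h\le L. \tag{4}$$

In particular $\|H\|\le1/2$. Each $F^{(j)}$ takes values in $[-1,1]$ and is $(2/h)$-Lipschitz. The substitution $s\mapsto\sqrt{s^2+h^2}$ gives

$$\Psi_{h',R'}=(\Psi_{h,R})_h. \tag{5}$$

**Polynomials** (Trefethen, 2013). The degree $k\ge2$ Chebyshev interpolant of a $\lambda$-Lipschitz function on $[-1,1]$ has uniform error $O(\lambda\log k/k)$. Its Chebyshev coefficients are at most twice its supremum norm. The second kind Chebyshev polynomial of degree $l$ is bounded by $l+1$ on $[-1,1]$.

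**Fano's inequality.** Suppose an event concerning $(U,Y)$ has probability at most $p$ under the product of their marginals. Then its probability under their joint law is at most $(I(U;Y)+\log2)/\log(1/p)$.

## Appendix B: Proofs of Results in Section 4.3

### B.1 One Exact Crossover

Fix a group and omit its superscript, so that all matrices have size at most $d$. The projections of the $z_{il}$ are independent $\mathcal N(0,\rho^2I)$ vectors. For a real symmetric matrix $A$, define

$$\mathcal D(A)=\mathbb E_{z\sim\mathcal N(0,\rho^2I)}\|H(z)A-AH(z)\|_F^2.$$

This is a nonnegative quadratic form, and $\mathcal D(A)\le\|A\|_F^2$.

Fix $x$ and $c$, and construct $X,Q,P$ as in Algorithm 1. Let $\Pi$ project onto the eigenspaces of $P$ with eigenvalue greater than $\theta$. Put $\bar x=x+\Pi(c-x)$. Expectations in this subsection are over Step 1.

**Lemma 5.** *We have $\mathbb E\,\mathcal D(\Pi)^{1/2}\le2d\,m^{-1/4}$ and*

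$$\mathbb E\operatorname{tr}(\Pi X)\ge\max\big\{\mu\,\mathbb E\operatorname{rank}\Pi,\;F(c)-F(x)-2d\mu\big\}.$$

*Proof.* Both $\mathcal A$ and $\mathcal A^*$ preserve positivity, the trace and the identity. Thus $0\preceq P\preceq I$, and $\mathbb E_\theta\Pi=P$.

The function $q(\lambda)=\chi(\lambda/\mu-1)$ satisfies $\lambda q(\lambda)\ge\max\{\mu q(\lambda),\lambda-2\mu\}$. Summing over the eigenvalues of $\mathcal A(X)$ gives

$$\operatorname{tr}(PX)=\operatorname{tr}(Q\mathcal A(X))\ge\max\{\mu\operatorname{tr}Q,\;\operatorname{tr}X-2d\mu\}.$$

Here $\operatorname{tr}Q=\operatorname{tr}P=\mathbb E_\theta\operatorname{rank}\Pi$ and $\operatorname{tr}X=F(c)-F(x)$. This proves the displayed claim.

For the other claim, let $\mathcal S(A)=\mathbb E[e^{\mathrm i\sigma H(z)}Ae^{-\mathrm i\sigma H(z)}]$. In an eigenbasis of $H(z)$, averaging over $\sigma$ multiplies $A_{ab}$ by $\cos(\lambda_a-\lambda_b)$, where $|\lambda_a-\lambda_b|\le1$. So $\mathcal S$ is a self-adjoint map on real symmetric matrices, with spectrum in $[0,1]$. Since $1-\cos u\ge0.4u^2$ on $[-1,1]$,

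$$\mathcal D(A)\le2.5\,\langle A,(\mathrm{Id}-\mathcal S)A\rangle.$$

Using $\lambda^{2m}(1-\lambda)\le1/(2m)$ on $[0,1]$ and $\|Q\|_F^2\le d$, we get $\mathcal D(\mathcal S^mQ)\le2d/m$.

The map $\mathcal A^*$ is an average of $m$ independent contractions with mean $\mathcal S^m$, on a space of dimension at most $d^2$. Its mean squared Hilbert–Schmidt distance from $\mathcal S^m$ is therefore at most $d^2/m$. This distance controls all inputs at once, so it does not matter that $Q$ depends on the $W_i$. Hence

$$\mathbb E\,\mathcal D(P)\le4d/m+2d^3/m\le6d^3/m.$$

Finally, work in an eigenbasis of $P$, with eigenvalues $p_a$. By Cauchy–Schwarz,

$$\mathbb E_\theta\|H\Pi-\Pi H\|_F^2=\sum_{a,b}H_{ab}^2\,|p_a-p_b|\le\|H\|_F\,\|HP-PH\|_F.$$

So $\mathbb E\,\mathcal D(\Pi)\le\frac12\sqrt d\sqrt{6d^3/m}\le2d^2m^{-1/2}$, and Jensen's inequality finishes the proof. ∎

**Lemma 6.** *If $|x|,|c|\le\rho$ and $\rho^2\ge2h^2$, then*

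$$\big|F(\bar x)-F(x)-\operatorname{tr}(\Pi X)\big|\le6dL(\rho/h)^{1+d/2}\,\mathcal D(\Pi)^{1/2}.$$

*Proof.* Write $\Pi^\perp=I-\Pi$ and $\Psi=\Psi_{h',R'}$. By Observation 1, the expression inside the absolute value equals

$$\operatorname{tr}\big(\Pi(V(\bar x)-V(c))\big)+\operatorname{tr}\big(\Pi^\perp(V(\bar x)-V(x))\big).$$

Note that $\bar x-c$ lies in the range of $\Pi^\perp$, and $\bar x-x$ in the range of $\Pi$. Expand each trace in an orthonormal basis and integrate along the corresponding segment. This gives at most $d$ terms, each an average of $\partial_u\partial_a^2\Psi(z)$. Here $|a|=1$, $|u|\le2\rho$ and $|z|\le\sqrt2\rho$. One of $a,u$ is in the range of $\Pi$, and the other is in its kernel.

Put $\psi=a^\top Hu$. The last property gives $|\psi|\le2\rho\|H\Pi-\Pi H\|_F$ pointwise. By (5),

$$|\partial_u\partial_a^2\Psi(z)|=\frac Lh\,\big|\mathbb E[\psi(z+h\xi)\langle a,\xi\rangle]\big|\le\frac Lh\big(\mathbb E\,\psi(z+h\xi)^2\big)^{1/2}.$$

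The density of $\mathcal N(z,h^2I)$ relative to $\mathcal N(0,\rho^2I)$ is at most $e^2(\rho/h)^d$ at every point $w$, because $|w|^2\le2|w-z|^2+4\rho^2$. Each term is thus at most $2eL(\rho/h)^{1+d/2}\mathcal D(\Pi)^{1/2}$. ∎

### B.2 Carrying Out a Crossover with Queries

We return to $\mathbb R^D$. The *error in group $j$* of a call to (2) is $|U_j(G(x)-\nabla\Psi_{a,b}(x))|$.

**Lemma 7.** *Suppose the queries evaluate $f+g$, where $|g(x)-g(x')|\le\delta\sqrt M(1+|x-x'|)$ and $\delta\le1$. For every $x$, the mean squared error in group $j$ is at most*

$$C_0dR^4(M+\eta^2)/n+b_j^2,\qquad\text{where}\quad\sum_jb_j^2\le C_0R^4\delta^2M$$

*and $C_0$ is an absolute constant.*

*Proof.* Write $\tilde\phi=\phi(x+s\xi)-\phi(x-s\xi)$. Gaussian integration by parts gives $\mathbb E_\xi[\tilde f\xi]=2s\nabla f_s(x)$. So $G$ is unbiased when $g=0$.

The variable $\tilde f$ is a sum of $M$ terms in $[-1,1]$. Given $s$, they are symmetric and depend on the independent vectors $\xi^{(j)}$. All cross terms therefore vanish in $\mathbb E[\tilde f^2|\xi^{(j)}|^2]$, which is at most $Md$. The corresponding moment of the noise is at most $2\eta^2d$.

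The function $g_1(x)=\inf_{x'}\{g(x')+\delta\sqrt M|x-x'|\}$ is $\delta\sqrt M$-Lipschitz and lies within $\delta\sqrt M$ of $g$. As a function of $\xi$, $\tilde g_1$ is odd and $4R\delta\sqrt M$-Lipschitz. Gaussian concentration gives $\|\tilde g\|_{L^4}=O(R\delta\sqrt M)$. Therefore

$$\mathbb E[\tilde g^2|\xi^{(j)}|^2]=O(dR^2\delta^2M),\qquad|\mathbb E[\tilde g\,\xi]|\le\|\tilde g\|_{L^2}=O(R\delta\sqrt M).$$

Since $b-a\le R$, the variance bound follows. Let $b_j$ be the norm of the bias in group $j$. By orthogonality, $\sum_jb_j^2$ is at most the squared norm of the whole bias. ∎

**Lemma 8.** *Let $\Lambda=\max\{2m+1,L,1/\mu,1/\omega,2\rho\}$ and $\zeta\in(0,1)$. There is a routine for Step 4 with at most $N_0=(\Lambda/\zeta)^{O(1)}$ instructions, each a linear combination of two vectors or a call to (2). For each $j$ separately, its output is within $\zeta$ of the exact expression in group $j$, provided that $|c_k^{(j)}-x_{k-1}^{(j)}|\le2\rho$ and every call has error at most $1/N_0$ in group $j$.*

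*Proof.* Call a block diagonal matrix $A$ *available* if, for every $\zeta$, a routine of this size and error tolerance computes $Aw$ to accuracy $\zeta$ in each group where $|w^{(j)}|\le1$. The instructions must not depend on $f$ or the $U_j$. Inputs bounded by $\Lambda$ are handled by rescaling, and complex vectors are stored as pairs of real ones. We use three rules.

(a) *The Hessian of either potential at a stored point $z$ is available.* Use $(G(z+\tau w)-G(z))/\tau$ with $\tau=\zeta/L$. By (4), the error in a group is at most $L\tau/2+2/(N_0\tau)$. This is at most $\zeta$ once $N_0\ge4L/\zeta^2$.

(b) *A linear combination of at most $\Lambda$ available matrices, with coefficients bounded by $\Lambda$, is available. So is a product of at most $\Lambda$ available contractions.* For the first, compute each term to accuracy $\zeta/\Lambda^2$. For the second, apply each factor to accuracy $\zeta/\Lambda$ on inputs of norm at most 2. The errors add, so the intermediate vectors do have norm at most 2.

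(c) *Let $A$ be real symmetric and available, with $\|A\|\le\Lambda$. Let $\varphi:\mathbb R\to\mathbb C$ be $\Lambda$-Lipschitz with $|\varphi|\le1$. Then $\varphi(A)$ is available.* By Appendix A, a polynomial of degree $p=(\Lambda/\zeta)^{O(1)}$ approximates $\varphi(\Lambda\,\cdot)$ within $\zeta/2$ on $[-1,1]$, and its Chebyshev coefficients are at most 4. Run the recurrence

$$w_0=w,\qquad w_1=(A/\Lambda)w,\qquad w_{l+1}=2(A/\Lambda)w_l-w_{l-1},$$

computing each product to accuracy $\zeta'$ on inputs of norm at most 2. An injected error propagates through second kind Chebyshev polynomials of $A/\Lambda$. By induction, each $w_l$ with $l\le p$ has error at most $2p^2\zeta'$ and norm at most 2, provided $2p^2\zeta'\le1$. The final combination has error at most $8p^3\zeta'$. Take $\zeta'=\zeta/(16p^3)$.

Now obtain $H$ and $X$ by (a) and (b), the exponentials by (c), and $\mathcal A(X)$ by (b), using $\|X/L\|\le1$. Then obtain $Q$ by (c), $P$ by (b), and the final matrix by (c). Each rule changes the exponent in $N_0$ to one depending only on the previous exponent. The nesting depth is an absolute constant, so the final exponent is too. ∎

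### B.3 Proof of Theorem 2

**Parameters.** Put $\beta=\varepsilon/40$ and set, in order,

$$h=\frac{\beta^{1/\alpha}}{\sqrt{2d}},\qquad K=\Big\lceil\frac{(10\sqrt d/h)^d}{\beta}\Big\rceil,\qquad r=\sqrt{2d\log(2dK/\beta)},\qquad\mu=\frac\beta d,\qquad B=\frac d{\beta^2},$$

$$\rho=rB+1,\qquad R=\frac\rho\beta,\qquad\zeta=\frac{\beta h}{2K},\qquad\omega=\frac\beta{dK},\qquad m=\Big\lceil\Big(\frac{12d^2L(\rho/h)^{1+d/2}}{\zeta}\Big)^4\Big\rceil.$$

Let $N=KN_0$, with $N_0$ from Lemma 8, and let $n=\lceil2C_0dR^4N^3(M+\eta^2)/\beta\rceil$.

The quantities $1/h,r,\rho,R,L$ are at most $(2d/\varepsilon)^{O(1/\alpha)}$. Hence $K,1/\zeta,1/\omega,m,N$ are at most $(2d/\varepsilon)^{O(d/\alpha)}$. The algorithm makes at most $2nN$ queries, and each query or vector instruction costs $O(D)$ operations. This gives the stated costs. We also take $C$ large enough that $J^{-2}\le\beta/(2C_0R^4N^3)$.

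Let $p_j$ be the probability that some call has error greater than $1/N$ in group $j$. Lemma 7 applies to each call conditionally on the past. Markov's inequality and a union bound give

$$\frac1M\sum_jp_j\le\beta\ \text{ under (3)},\qquad p_j\le\beta\ \text{ for every }j\text{ if }g=0. \tag{6}$$

**Candidates.** Fix a group and omit its superscript. Let $z_*$ attain $f_*$. The ball of radius $h$ about $z_*$ contains a cube of side $2h/\sqrt d$, and its points have norm at most $2\sqrt d$. So a candidate lands in it with probability at least $(h/(10\sqrt d))^d$.

Let $\mathcal E$ be the event that some candidate $c_{k_*}$ lands in this ball and that all candidates have norm at most $r$. Our choices of $K$ and $r$ give $\mathbb P(\mathcal E^c)\le2\beta$. We condition on the candidates and assume $\mathcal E$.

**Live rounds.** Let $\Pi_k$ and $\bar x_k$ be the exact objects of Appendix B.1, built from the actual $x_{k-1}$ and $c_k$. Call round $k$ *sound* if $|x_k-\bar x_k|\le\zeta$. Call it *live* if all earlier rounds are sound and $\sum_{l<k}\operatorname{rank}\Pi_l\le B$. Whether a round is live is determined before it starts. The live rounds are $1,\dots,\ell$ for some random $\ell$.

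Since $|\bar x_k|\le|x_{k-1}|+r\operatorname{rank}\Pi_k$, a live round has $|x_{k-1}|\le rB+K\zeta\le\rho$. Write $\Gamma_k=F(\bar x_k)-F(x_{k-1})$, and let $\mathbb E_k$ condition on everything before round $k$. By Lemmas 5 and 6 and the choice of $m$, every live round satisfies

$$\mathbb E_k\Gamma_k\ge\max\big\{\mu\,\mathbb E_k\operatorname{rank}\Pi_k,\;F(c_k)-F(x_{k-1})-2\beta\big\}-\zeta. \tag{7}$$

**The incumbent stays bounded.** In a sound round, $|F(x_k)-F(\bar x_k)|\le2\zeta/h=\beta/K$. Telescoping gives $\sum_{k\le\ell}\Gamma_k\le2+\beta$. The first branch of (7) then yields

$$\mu\,\mathbb E\sum_{k\le\ell}\operatorname{rank}\Pi_k\le2+\beta+K\zeta\le4.$$

So this sum of ranks exceeds $B$ with probability at most $4/(\mu B)=4\beta$.

The matrix in Step 4 equals $\Pi_k$ unless $P$ has an eigenvalue in $(\theta,\theta+\omega)$. Over all rounds, this has probability at most $Kd\omega=\beta$. Otherwise, by Lemma 8, a live round is sound unless a call has error greater than $1/N$.

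Let $\mathcal B$ be the event that the sum of ranks exceeds $B$ or some live round is unsound. Averaging over the candidates,

$$\mathbb P(\mathcal B\cap\mathcal E)\le5\beta+p_j. \tag{8}$$

Outside $\mathcal B$, all $K$ rounds are live and sound, and $|x_K|\le\rho$.

**The good candidate is retained.** Define

$$Z=\mathbf 1\{k_*\le\ell\}\big(F(x_{k_*-1})-F(c_{k_*})\big)+\sum_{k=k_*}^K\mathbf 1\{k\le\ell\}\,\Gamma_k.$$

Apply the second branch of (7) at $k_*$ and the first branch afterwards. This gives $\mathbb EZ\ge-2\beta-K\zeta\ge-3\beta$.

By telescoping, $Z\le3$ always, and $Z\le F(x_K)-F(c_{k_*})+\beta$ outside $\mathcal B$. To pass from $F$ to $f$ outside $\mathcal B$, we use

$$\sup|f_{h'}-f|\le(h\sqrt{2d})^\alpha=\beta,\qquad|f_{R'}(x_K)-f_{R'}(c_{k_*})|\le\frac{2\rho}R=2\beta,\qquad f(c_{k_*})\ge f_*-\beta.$$

These give $Z\le f(x_K)-f_*+6\beta$ outside $\mathcal B$. On $\mathcal B$ we have $f_*-f(x_K)\le1\le4-Z$. So throughout $\mathcal E$,

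$$f_*-f(x_K)\le-Z+6\beta+4\cdot\mathbf 1_{\mathcal B}.$$

Take expectations, use (8), and add the contribution of $\mathcal E^c$. Restoring the superscript,

$$f_*^{(j)}-\mathbb Ef^{(j)}(\hat x^{(j)})\le31\beta+4p_j.$$

Both claims follow from (6), since $35\beta\le\varepsilon$. ∎

### B.4 Proof of Corollary 3

Put $a=\alpha/(2Cd)\le1/2$ and $M'=M+\eta^2$. Use epochs of lengths $\tau=1,2,4,\dots$, and set $\varepsilon_\tau=2d(M'/\tau)^a$.

If $\varepsilon_\tau\le1$, run Blind Crossover with this accuracy and play its output for the rest of the epoch. The run takes at most $\sqrt{\tau M'}\le\varepsilon_\tau\tau$ queries, each with regret at most $M$. If $\varepsilon_\tau>1$, play any point.

In either case, every initial part of the epoch has expected regret at most $2\varepsilon_\tau M\tau$. Summing over $\tau\le T$ gives at most $4(1-2^{-1/2})^{-1}dMT(M'/T)^a$, and the constant is less than 14. ∎

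### B.5 Proof of Theorem 4

**Part 1.** We use a change of measure for adaptive linear measurements, as in Arias-Castro et al. (2013). Let $r_0=(25\varepsilon)^{1/\alpha}<1$. Choose $K_0\ge2$ points $a_k\in[-1,1]^d$ at mutual distance at least $2r_0$, and put

$$f^{(j)}(z)=\sum_k\vartheta_{jk}\big(r_0^\alpha-|z-a_k|^\alpha\big)_+.$$

When all $\vartheta_{jk}\in[0,1]$, this sum is also the maximum of its terms, so it is admissible.

Independently for each $j$, let $k_j=0$ with probability $1/2$, and otherwise let $k_j$ be uniform on $\{1,\dots,K_0\}$. With independent standard normal $\xi_{jk}$, set

$$\vartheta_{jk}=\tfrac14+\tfrac12\mathbf 1\{k=k_j\}+\sigma\xi_{jk},\qquad\sigma^{-2}=128\log(200MK_0).$$

The event $\Omega$ that all $|\sigma\xi_{jk}|\le1/8$ has probability at least $0.99$. On $\Omega$, the function is admissible and every group has nonnegative loss. Say that group $j$ is *missed* if $k_j\ne0$ and $|\hat x^{(j)}-a_{k_j}|\ge r_0$. On $\Omega$, a missed group loses at least $r_0^\alpha/4$.

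Each query is a linear measurement of $\vartheta$. Let $E$ project onto the span of the measurement vectors, so that $\operatorname{tr}E\le T$. Orthonormalise these vectors in order and condition on the other indices $k_{j'}$. By the chain rule, the KL divergence between the transcript laws under $k_j=0$ and $k_j=k$ is at most

$$\mathbb E\big[|Ee_{jk}|^2\,\big|\,k_j=0\big]/(8\sigma^2),$$

where $e_{jk}$ is a coordinate vector. As $\mathbb P(k_j=0)=1/2$, the average of this over $(j,k)$ is at most $T/(4\sigma^2MK_0)$.

Suppose $T\le\sigma^2MK_0/8$. By Pinsker's inequality, the average total variation distance is at most $1/8$. On average over $j$, a planted bump is then hit with probability at most $1/K_0+1/8\le5/8$. So the expected number of missed groups is at least $3M/16$, and its restriction to $\Omega$ is at least $M/6$. Conditionally on $\Omega$, the expected loss is at least $Mr_0^\alpha/24>\varepsilon M$, a contradiction.

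**Part 2.** This is a standard hiding argument; compare Chierichetti et al. (2015). Take one dimensional groups with $f^{(j)}(z)=\frac12\big(1+\sigma_j\max\{-1,\min\{1,z\}\}\big)$ and independent uniform signs $\sigma_j$. Then $f_*=M$.

Put $u=\sqrt{M\log(4T)}$. Let $g=M/2-f$ where $|f-M/2|\le u$, and let $g=0$ elsewhere. Compare the run with a run on the constant function $M/2$, using the same noise and random seed. The queries of the second run are independent of the signs. By Hoeffding's inequality, the runs differ with probability at most $2Te^{-2u^2/M}\le1/8$.

The output of the second run has expected $f$-value $M/2$. So the output of the first has expected value at most $5M/8$, and some choice of signs proves the claim.

**Part 3.** Since $0\le f\le D$ and $\eta=1$, each query carries at most $\frac12\log(1+D^2)\le\log(1+D)$ nats about the basis.

Fix a list of $D$ unit vectors and a set of $\lceil D/2\rceil$ indices. Reveal the corresponding directions one at a time. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $D/2$. By the spherical cap bound (Ball, 1997), the list locates it with probability at most $2De^{-D/16}$.

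A fixed list therefore succeeds with probability at most $2^D(2De^{-D/16})^{D/2}\le e^{-D^2/40}$ for large $D$. Fano's inequality completes the proof. ∎
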